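# Safe Reinforcement Learning on Unbounded Terrain: A Sharp Threshold and the Optimal Rate of Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for safe reinforcement learning with Gaussian processes deteriorate polynomially with the size of the environment. We determine what is achievable when the environment is the whole plane, the safety function is an unknown stationary Gaussian process, and one failure probability $\delta$ must cover the agent's entire life. Unbounded safe exploration is possible exactly when the safety threshold lies below the prior mean. In that regime, for a Matérn-$\nu$ kernel, the optimal time to reach a goal at distance $R$ is
$$\Theta\big(R\,(\log(R/\delta))^{1+1/(2\nu)}\big).$$
Our algorithm, SafeTrek, attains this rate without a Lipschitz constant or a prescribed safety margin. The lower bound holds for every policy, even one that can measure any location remotely. For a wider class of kernels, including the RBF kernel, the bounds agree up to a factor $(\log\log(R/\delta))^2$. We also obtain the optimal regret for a task with unknown rewards, and show that on a fixed grid every agent that keeps exploring eventually fails.

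## 1. Introduction

A planetary rover may have to cross ground that extends far beyond the scale on which hazards are correlated. It learns about this ground from noisy measurements along its track, and one mistake can end the mission. Each new stretch adds risk, so a longer mission forces more care on every stretch.

Wachi and Sui (2020) model such an agent as a deterministic Markov decision process (MDP) with an unknown safety function. Their algorithm, SNO-MDP, first certifies a safe region and then optimizes reward inside it. Its exploration bound is proportional to the number of reachable states, the diameter and the information gain of the domain. On a map of side $R$ of which a constant fraction is reachable, this product is at least of order $R^5$. They add an early stopping rule because much of the exploration is unnecessary, but they do not bound how much it saves.

We ask how much exploration safety requires in a large environment. Can an agent explore forever with a bounded total risk? If so, how much slower must it be than an agent that knows the terrain? This paper answers both questions for Gaussian terrains.

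**Related work.** Safe exploration with Gaussian processes (GPs) was developed for bandits by Sui et al. (2015) and for deterministic MDPs by Turchetta et al. (2016). Turchetta et al. (2019) made it goal-directed. Prajapat et al. (2024) removed the dependence on the discretization. Their bound still involves the information gain of the whole domain, so it is at least of order $R^2$ on a map of side $R$, and it is infinite on the plane. Recent work treats unknown dynamics (Vignola et al., 2026; Wendl et al., 2026) and cheaper estimators (Murali et al., 2026), again with bounds that depend on the whole domain. These are worst-case guarantees over a function class, whereas ours hold under the GP prior.

Lower bounds for kernel bandits (Scarlett et al., 2017; Ma and Scarlett, 2026) concern unconstrained optimization on a compact domain. We borrow the use of localized bump functions from that literature. We know of no earlier lower bound on the speed of a safe agent in a large GP environment.

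When hazards are detected without error, exploration is an online graph problem (Papadimitriou and Yannakakis, 1991; Baligács et al., 2026). Angel et al. (2008) route in linear time through a randomly damaged lattice by following a line and searching locally when blocked. Our routing rule adapts theirs.

That excursion sets of smooth planar Gaussian fields have their percolation transition at the mean is due to Rivera and Vanneuville (2020), Muirhead and Vanneuville (2020) and Muirhead et al. (2023). Their smoothness hypotheses exclude the usual Matérn kernels, so we prove the version we need. That proof uses their truncation and threshold-concentration ideas, the variance method of Chatterjee (2014), and the torus argument of Bollobás and Riordan (2006).

**Our contributions.** The main result is a pair of matching bounds on the time needed to travel safely (Theorems 2 and 3). With $\beta=\log(R/\delta)$, the agent must resolve the terrain down to the length scale at which its variance falls to $1/\beta$, and it must take about $\beta$ measurements per such length. SafeTrek attains this cost. It also reaches every goal to which a safe path exists, and explores without bound throughout the regime where this is possible (Theorem 1). Unbounded exploration requires ever shorter moves, since no fixed grid allows it (Theorem 4). Finally, a stepwise strategy with early stopping has regret of optimal order in a task with unknown rewards (Theorem 5).

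## 2. Problem Statement

The state space is $\mathbb R^2$, an action is a vector $a$ with $|a|\le1$, and the transition is $s\mapsto s+a$. The safety function $g$ is a centered stationary GP with known kernel $k$ and $k(0)=1$. A point $x$ is safe if $g(x)\ge h$, for a known threshold $h$.

The agent starts at $s_0=0$. In step $t$ it chooses $a_t$ from its history, drives along the segment to $s_t=s_{t-1}+a_t$, and observes
$$y_t=g(s_t)+n_t,\qquad n_t\sim\mathcal N(0,\sigma^2)\ \text{independently},\quad \sigma>0.$$
It **fails** in step $t$ if $a_t\neq0$ and the segment contains an unsafe point. Waiting at the origin is not a failure, so no safe seed is assumed. For $\delta\in(0,1/2]$, a policy is **$\delta$-safe** if
$$\Pr[\text{the agent ever fails}]\le\delta .$$
The probability is over $g$, the noise and the policy's randomness.

Let $\mathcal X$ be the connected component of the origin in $\{g>h\}$, which is empty if $g(0)\le h$. The basic task is to reach the goal $(R,0)$, where $R$ is a positive integer. The value $R=\infty$ means that the agent should travel outward indefinitely. A **cell** is a half-open unit square with integer corners.

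**Difficulties.** The usual assumption of a bounded norm in the reproducing kernel Hilbert space (RKHS) would force $g$ to vanish at infinity, which is why we use the GP prior. Under this prior, $g$ has no global Lipschitz constant, and the information gain of the plane grows linearly in the number of measurements. The standard analyses therefore give no finite bound.

**Assumptions.** Write $k(x)=\int e^{i\omega\cdot x}S(|\omega|)\,d\omega$ and put $U(w)=w^2S(w)$. This is roughly the variance carried by frequencies of order $w$.

- **(K1)** $S$ is positive and non-increasing. There are $\alpha\in(0,1]$ and $A\ge1$ such that $U(w')\le A(w/w')^{2\alpha}U(w)$ for $1\le w\le w'$.
- **(K2)** $k=q*q$ for a radial $q>0$ in $L^1\cap L^2$ that is $C^1$ away from the origin and has $|q|+|\nabla q|=O(|x|^{-3})$ at infinity.

A Matérn kernel has $S(w)\propto(c_0+w^2)^{-\nu-1}$, and $q$ is a positive, exponentially decaying Bessel potential. For the RBF kernel, $S$ and $q$ are Gaussian. Both satisfy the assumptions, for every length scale and every $\nu>0$.

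For $\beta\ge2$ define
$$W(\beta)=\sup\big(\{1\}\cup\{w\ge1:U(w)\ge1/\beta\}\big),\qquad \Lambda(\beta)=\beta\,W(\beta).$$
Let $\bar\Lambda=\Lambda$ for Matérn kernels and $\bar\Lambda(\beta)=\Lambda(\beta)\log^2\beta$ otherwise. In the Matérn case, $\Lambda(\beta)\asymp\beta^{1+1/(2\nu)}$. Constants $c,C>0$ depend only on $k,\sigma,h$ and may change from line to line.

## 3. Background

**Posterior.** After adaptively chosen point observations, noisy or exact, the conditional law of $g$ is Gaussian. Its mean and variance are given by the fixed-design formulas at the realized locations. We denote the agent's posterior mean and variance after step $t$ by $\mu_t$ and $v_t$. The RKHS norm of $f(x)=\int e^{i\omega\cdot x}\hat f(\omega)d\omega$ is given by $\|f\|_k^2=\int|\hat f|^2/S$.

**Gaussian and percolation tools.** We use the following published results.

- **(G1)** (Borell–TIS and Dudley; Adler and Taylor, 2007.) Let $X$ be a continuous centered Gaussian process on a compact set, with variances at most $v$. Then $\Pr[\sup X\ge\mathbb E\sup X+u]\le e^{-u^2/(2v)}$. Moreover $\mathbb E\sup X\le C\int_0^\infty\sqrt{\log\mathcal N(u)}\,du$, where $\mathcal N$ is the covering number in the $L^2$ metric.
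- **(G2)** (Cameron–Martin and Cauchy–Schwarz; Janson, 1997.) $\Pr[g\in\mathcal A]\ge e^{-\|f\|_k^2}\Pr[g+f\in\mathcal A]^2$.
- **(G3)** (Pitt, 1982.) Increasing events of a Gaussian vector with nonnegative covariances are nonnegatively correlated.
- **(G4)** (Janson, 1997; Chatterjee, 2014.) Let $G,G^\lambda$ be standard Gaussian vectors with correlation $\lambda\in[0,1]$. For Lipschitz $F$, $\operatorname{Var}F(G)=\int_0^1\mathbb E\langle\nabla F(G),\nabla F(G^\lambda)\rangle d\lambda$. Also $\Pr[G\in\mathcal A,\,G^\lambda\in\mathcal B]\le(\Pr[G\in\mathcal A]\Pr[G\in\mathcal B])^{1/(1+\lambda)}$.
- **(G5)** (Köhler-Schindler and Tassion, 2023.) Let $\mathcal C(m,n)$ be the event of an open left–right crossing of $[-m,m]\times[-n,n]$. There is an increasing homeomorphism $\phi$ of $[0,1]$ such that $\Pr[\mathcal C(6n,n)]\ge\phi(\Pr[\mathcal C(n,6n)])$ for all $n$ and every positively associated bond percolation on $\mathbb Z^2$ that is invariant under the lattice symmetries.

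**Firm edges and rings.** For $j\ge1$, a **level-$j$ edge** is a closed edge of the grid $2^{-j}\mathbb Z^2$. It is **firm** if $g\ge h+2^{-j}$ on all of it. A firm edge is a union of firm edges of any higher level. Write $Q(i,n)=(i,0)+[-n,n]^2$.

**Lemma 1.**

1. *If $h<0$, there is $j_0$ such that, for every integer $n\ge1$, with probability at least $1-Ce^{-cn}$ some circuit of firm level-$j_0$ edges in $Q(0,4n)$ encloses $Q(0,n)$. Moreover, $\theta:=\Pr[\mathcal X\text{ is unbounded}]>0$ and $\liminf_{R}\Pr[(R,0)\in\mathcal X]\ge\theta^2$.*
2. *If $h\ge0$, then almost surely every bounded set is enclosed by a circuit on which $g<h$.*

The proof is in Appendix B. We call a circuit of firm level-$j_0$ edges a **ring**.

## 4. Algorithm

SafeTrek maintains a **road** $\mathcal P$, consisting of the origin and the edges it has accepted. It follows the horizontal axis. When blocked, it searches boxes of growing size on grids of shrinking mesh. It does not need to know $j_0$.

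**Algorithm 1: SafeTrek**

```
Input: kernel k, noise level σ, threshold h, risk δ, goal abscissa R ≤ ∞
1  P ← {origin};  u ← 0
2  while u < R:                                // one stage, with base (u,0)
3     i ← ⌊u⌋;  targets ← {(u′,0) : min(u+1,R) ≤ u′ ≤ R}
4     for j = 1, 2, …:
5        // K always denotes the component of (u,0) in P ∩ Q(i,2^j)
6        while K contains no target and
               some untested level-j edge e ⊂ Q(i,2^j) meets K:
7           drive within K to a point of e, and test e
8           if e is accepted: P ← P ∪ e
9        if K contains a target:
10          drive to it within K, set u to its abscissa, end the stage
```

### 4.1 Exploration of Safety (Step 1)

Suppose the $n$-th test of the run concerns a level-$j$ edge. Set
$$\epsilon=2^{-j},\qquad L=\log\frac{2n}{\delta\epsilon},\qquad b=\frac{BL}{\epsilon^2},$$
where $B$ is a large constant fixed in Lemma 3. From its point on the edge, the agent *crawls* toward each endpoint in turn, returning to that point after each crawl. A crawl repeats the following until the endpoint is reached.

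1. Let $x$ be the current position. Let $z$ be the first point on the way to the endpoint, including $x$, with $v_t(z)\ge1/b$. If there is none, let $z$ be the endpoint.
2. If $z\ne x$ and $\min_{[x,z]}\mu_t<h+\epsilon/2$, abort the crawl.
3. Otherwise drive to $z$ and measure.

The edge is accepted if neither crawl aborts. Measuring only where the variance exceeds a threshold follows Prajapat et al. (2024). Because each crawl stays on a segment, its cost depends only on a one-dimensional information gain.

### 4.2 Early Stopping and Exploitation of Reward (Step 2)

In the reward task, each cell has an independent reward, uniform on $(0,1)$, which is revealed when the agent's path meets the cell. The agent has one further action, *work*, which collects the reward of its current cell without moving or measuring. Other actions earn nothing. The regret $\mathrm{Reg}_T$ is $T$ minus the reward collected in $T$ steps.

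For a Matérn kernel, put
$$\Delta_T=\sqrt{T(\log T)^{1+1/(2\nu)}},\qquad N_T=\lceil T/\Delta_T\rceil .$$
The stepwise policy runs SafeTrek with $R=\infty$ until $u\ge N_T$. It then drives to the best cell on the road and works there.

## 5. Theoretical Results

Theorem 1 concerns safety and the region that can be reached. Theorems 2 and 3 determine the time required. Theorems 4 and 5 treat fixed grids and cumulative reward. The proofs are in Appendix E.

### 5.1 Safety Guarantee and Completeness

**Theorem 1.** *For every $h$ and $R$, there is an event $\mathcal E$ of probability at least $1-\delta$ on which SafeTrek never fails. The following hold almost surely.*

1. *If $R<\infty$, then on $\mathcal E$ SafeTrek reaches the goal whenever some safe path joins the origin to it.*
2. *If $h<0$ and $R=\infty$, then on $\mathcal E$ its trajectory is unbounded whenever $\mathcal X$ is unbounded.*
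3. *If $h\ge0$, every trajectory without failure is bounded.*

The benchmark in the first statement is the set of goals available to an agent that knows $g$. No accuracy parameter enters it.

### 5.2 Optimal Rate of Exploration

**Theorem 2.** *Let $h<0$. There are a constant $C$ and a sequence $\eta_R\to0$, both independent of $\delta$, with the following properties.*

1. *For finite $R$, outside an event of probability $\eta_R$, if $\mathcal E$ holds and $(R,0)\in\mathcal X$, then SafeTrek reaches the goal within $C R\,\bar\Lambda(\log(R/\delta))$ steps.*
2. *For $R=\infty$, almost surely on $\mathcal E\cap\{\mathcal X\text{ unbounded}\}$, it reaches $u\ge n$ within $Cn\,\bar\Lambda(\log(n/\delta))$ steps for all large $n$.*

The idea is that each point of the axis is enclosed by a ring whose size has an exponential tail. The road behind the agent crosses this ring, and the ring crosses the axis ahead. A local search therefore makes progress.

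For any policy, let $\tau_N$ be the first step by which its path has met at least $N$ cells. Reaching $(R,0)$ takes at least $\tau_R$ steps.

**Theorem 3.** *For every $h$ there are $c,N_0$ such that, for all $\delta\in(0,1/2]$ and $N\ge N_0$, every $\delta$-safe policy satisfies*
$$\Pr\big[\tau_N\le cN\Lambda(\log(N/\delta))\ \text{and no failure occurs by step }\tau_N\big]\le N^{-1/2}.$$
*This remains true if each measurement may be taken at any point of the plane, at no risk.*

The proof places checkpoints along the path at spacing about $1/W(\beta)$, where $\beta=\log(N/\delta)$. One measurement adds only a bounded amount of precision to all checkpoints together. A fast agent therefore passes many checkpoints whose posterior variance is too large, and their risks add up to more than $\delta$.

For Matérn kernels the two theorems match. In particular, having to take measurements from safe, visited locations costs only a constant factor compared with unrestricted sensing.

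**Corollary 1.** *Fix a Matérn-$\nu$ kernel, $h<0$ and $\delta$. Let $D_t=\max_{t'\le t}|s_{t'}|$. Every $\delta$-safe policy, almost surely on the event that it never fails, has*
$$D_t\le C\,t/(\log t)^{1+1/(2\nu)}\quad\text{for all large }t.$$
*SafeTrek with $R=\infty$ satisfies the reverse inequality, with $c$ in place of $C$, almost surely on $\mathcal E\cap\{\mathcal X\text{ unbounded}\}$.*

### 5.3 Fixed Grids

The experiments of Turchetta et al. (2016) and Wachi and Sui (2020) use grid-worlds. Consider an agent that moves between neighboring vertices of $d\,\mathbb Z^2$, with $0<d\le1$. It observes $g$ where it stands, even without noise, and fails only by moving to an unsafe vertex.

**Theorem 4.** *For every $h$ and $d$ there is $p_d>0$ such that, under any policy, the probability of visiting vertices in $N$ different cells without failing is at most $Ce^{-cN}+e^{-p_dN/4}$. For a Matérn-$\nu$ kernel, $p_d\ge\exp(-Cd^{-2\nu})$.*

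An agent that visits infinitely many vertices thus fails almost surely. On a Matérn terrain, traveling distance $R$ safely with constant probability requires a mesh $d=O((\log R)^{-1/(2\nu)})$.

### 5.4 Near-Optimality of the Cumulative Reward

**Theorem 5.** *Fix a Matérn kernel, $h<0$ and $\delta$. For every $\eta>0$ there is $C_\eta$ such that the following hold for all large $T$.*

1. *The stepwise policy is $\delta$-safe and has $\Pr[\mathcal E,\ \mathcal X\text{ unbounded},\ \mathrm{Reg}_T>C_\eta\Delta_T]\le\eta$.*
2. *Every $\delta$-safe policy has $\Pr[\text{no failure by step }T,\ \mathrm{Reg}_T<\Delta_T/C_\eta]\le\eta$.*

In this task, interleaving exploration and exploitation cannot improve the order of the regret.

## 6. Examples

The table gives the number of steps per unit distance, with $\beta=\log(R/\delta)$ and constants omitted. An agent that knows $g$ needs only a constant number, since the road built in Theorem 2 has $O(R)$ edges.

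| Kernel | Every $\delta$-safe policy | SafeTrek |
|---|---|---|
| Matérn, $\nu=1/2$ | $\beta^2$ | $\beta^2$ |
| Matérn, $\nu=5/2$ | $\beta^{6/5}$ | $\beta^{6/5}$ |
| RBF | $\beta(\log\beta)^{1/2}$ | $\beta(\log\beta)^{5/2}$ |

An isotropic Matérn or RBF field in higher dimension restricts to a field with the same kernel on any plane. Theorem 2 therefore applies with dimension-independent constants whenever the start and the goal are connected within a plane chosen in advance.

## 7. Conclusion

On a Gaussian terrain, an agent can explore forever at bounded risk exactly when more than half of the ground is safe. The cost per unit distance is then polylogarithmic, and we have determined its exact order for every Matérn kernel. For other kernels a factor $\log^2\beta$ remains between the bounds. The results assume a known, correctly specified prior and exact motion. We have not optimized the constants or run experiments.

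# Appendices

## A. Definitions

Two cells are **$*$-adjacent** if their closures meet. The **halo** of a cell is the $5\times5$ block of cells centered on it. A set is **$\ell$-separated** if its points are at mutual distance at least $\ell$. The standard normal distribution function is $\Phi$.

By (K2), $k(x)\le2\|q\|_1\sup_{|x'|\ge|x|/2}q(x')$. By (K1), $\int|\omega|^\alpha S\,d\omega<\infty$. Hence
$$0<k(x)\le C(1+|x|)^{-3},\qquad \mathbb E(g(x)-g(x'))^2\le C|x-x'|^\alpha. \tag{1}$$
So $g$ has continuous paths. It is mixing under translations because $k\to0$.

Positivity of $S$ gives $W(\beta)\to\infty$. If $\lambda\ge1$, $w>W(\beta)$ and $w'\ge(A\lambda)^{1/(2\alpha)}w$, then (K1) gives $U(w')<1/(\lambda\beta)$. Therefore, for a constant $p_0$ and all $\lambda\ge1$, $\beta\ge2$,
$$W(\lambda\beta)\le(A\lambda)^{1/(2\alpha)}W(\beta),\qquad \bar\Lambda(\lambda\beta)\le C\lambda^{p_0}\bar\Lambda(\beta). \tag{2}$$

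Fix a real, even Schwartz function $\varphi$ with $\varphi(0)=1$ whose Fourier transform is supported in the unit disc. Choose $w_0\ge1$ so large that $\sum_{z\in Z\setminus\{0\}}|\varphi(w_0z)|\le1/2$ for every $1$-separated set $Z\ni0$. Put $\psi_\ell(x)=\varphi(w_0x/\ell)$. Since $S$ is non-increasing,
$$\|\psi_\ell\|_k^2\le \frac{C\ell^2}{S(w_0/\ell)}\le\frac{C}{U(w_0/\ell)}. \tag{3}$$

## B. Connectivity of the Safe Set

This appendix proves Lemma 1. A crossing of a rectangle is always in its long direction.

**Step 1: crossings have positive probability.** Let $f$ be any continuous, centered, stationary, isotropic Gaussian field with nonnegative covariance. Fix an integer $r$ and $\epsilon>0$. We claim that for all large $j$, with probability at least a universal $c_1>0$, the rectangle $[-6r,6r]\times[-r,r]$ is crossed by a level-$j$ path with $f\ge-\epsilon$ at its vertices.

In the square $[-r,r]^2$, either there is a left–right grid path with $f\ge-\epsilon$, or there is a top–bottom path, with diagonal moves allowed, on which $f<-\epsilon$. With probability tending to one as $j\to\infty$, $f$ varies by less than $\epsilon$ between neighboring vertices. The second path then becomes an ordinary grid path with $f<0$ once corner vertices are inserted.

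By rotation and the symmetry $f\mapsto-f$, the first alternative has probability at least $1/3$ for large $j$. Declare an edge open if $f\ge-\epsilon$ at both ends. By (G3), (G5) applies and proves the claim.

**Step 2: part 2 of the lemma.** Apply Step 1 to $g$ with $\epsilon=1/r$, in four rectangles that form a frame. By (G3) and continuity, with probability at least $c_1^4/2$ there is a circuit in $Q(0,6r)$ that encloses $Q(0,r)$ and on which $g\ge-2/r$.

Let $f=(6/r)\psi_{Cr}$, with $C$ so large that $f\ge3/r$ on $Q(0,6r)$. By (3), $\|f\|_k$ is bounded uniformly in $r$. By (G2), a circuit with $g>0$ encloses $Q(0,r)$ with probability at least $c$. By symmetry the same holds for $g<0$.

The event that every bounded set is enclosed by a circuit with $g<0$ thus has positive probability. It is translation invariant, so it has probability one.

**Step 3: truncation.** From now on $h<0$ and $\epsilon=|h|/5$. Write $g=q*\xi$, where $\xi$ is white noise. Let $q_r(x)=q(x)\chi(x/r)$, where $0\le\chi\le1$ is smooth and radial, equals $1$ for $|x|\le1/4$ and vanishes for $|x|\ge1/2$. The field $g_r=q_r*\xi$ has range of dependence $r$ and covariance $0\le k_r\le k$.

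For large $r$, both $q-q_r$ and its gradient are at most $C(r+|x|)^{-3}$. Hence $e_r=g-g_r$ satisfies
$$|\operatorname{Cov}(e_r(0),e_r(x))|\le Cr^{-1}(r+|x|)^{-3},\qquad \|e_r(x)-e_r(x')\|_{L^2}\le Cr^{-2}|x-x'|. \tag{4}$$

Choose $j=j(r)$ so large that three conditions hold: $2^{-j}\le\epsilon$; Step 1 applies to $g_r$; and with probability at least $1-1/r$, $g_r$ varies by at most $\epsilon$ along every level-$j$ edge in $Q(0,20r)$.

**Step 4: crossings have probability tending to one.** Let $\tilde g$ be the convolution of $q_r$ with white noise on the torus of side $H=100r$. On rectangles with sides at most $50r$, it has the law of $g_r$.

Let $F$ be the largest number such that some grid translate of the $12r\times2r$ rectangle is crossed by a level-$j$ path with $\tilde g\ge F$ at its vertices. By Step 1, $\Pr[F\ge-\epsilon]\ge c_1$.

The variable $F$ is a maximum of minima of the vertex values. These values are almost surely distinct, because $k_r(x)<k_r(0)$ for $x\ne0$. Thus $F=\tilde g(Z)$ for a unique vertex $Z$, which is locally constant as a function of the vertex values. By translation invariance, $Z$ is uniform.

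Write the vertex values as a linear image of a standard Gaussian vector $G$, and let $Z^\lambda$ be the vertex obtained from $G^\lambda$. Then (G4) gives
$$\operatorname{Var}F=\int_0^1\mathbb E\,k_r(Z-Z^\lambda)\,d\lambda ,$$
where the displacement is the shortest one on the torus. By (G4) again, $(Z,Z^\lambda)$ lies in a given pair of cells with probability at most $H^{-4/(1+\lambda)}$. By (1), the sum over pairs of cells of the maximum of $k_r$ is at most $CH^2$. So
$$\operatorname{Var}F\le C\int_0^1H^{2-4/(1+\lambda)}d\lambda\le C\int_0^1H^{-(1-\lambda)}d\lambda\le \frac C{\log H}.$$
Together with $\Pr[F\ge-\epsilon]\ge c_1$, this gives $\Pr[F\ge-2\epsilon]\to1$ as $r\to\infty$.

A crossing of any translate contains a crossing of one of the $10^4$ rectangles of size $11r\times3r$ with corners in $r\mathbb Z^2$. Let $p$ be the probability that a given one has no crossing with $\tilde g\ge-2\epsilon$ at its vertices. By (G3), $p^{10^4}\le\Pr[F<-2\epsilon]$, so $p\to0$. Consequently a $9r\times3r$ rectangle is crossed, with probability tending to one, by a level-$j$ path along which $g_r\ge-3\epsilon$ everywhere.

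**Step 5: large scales.** Put $D=3r$. For $v\in\mathbb Z^2$, call the block $Dv+[-D,2D]^2$ *good* if

- (a) each of the four $3D\times D$ rectangles along its sides has such a crossing, and
- (b) $|e_r|\le\epsilon$ on the block.

The crossings in a good block are firm, because $g\ge-4\epsilon=h+\epsilon$ on them. They form a connected set, and those of neighboring good blocks intersect.

Let $p_r\to0$ be the probability that (a) fails. Conditions (a) are independent across blocks whose indices agree modulo $4$. So (a) fails in $m$ given blocks with probability at most $p_r^{m/16}$.

For (b), consider the sum of $\sup|e_r|$ over $m$ given blocks. By (4) and (G1), its mean is at most $Cm/r$. It is a supremum of variables $\sum_v\pm e_r(x_v)$, whose variances are at most $Cmr^{-4}$ by (4). So for large $r$, (b) fails in all $m$ blocks with probability at most $e^{-cr^4m}$.

If $m$ blocks are all bad, one of the two conditions fails in at least half of them. We can therefore fix $r$ so large that any $m$ given blocks are all bad with probability at most $16^{-m}$. Put $j_0=j(r)$.

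If a rectangle of blocks has no crossing by good blocks, a $*$-adjacent self-avoiding path of bad blocks joins its long sides. At most $8^m$ paths of $m$ blocks start from a given block. It follows that an $8n\times2n$ rectangle has a firm level-$j_0$ crossing with probability at least $1-Ce^{-cn}$. Four such crossings contain the circuit in part 1.

By Borel–Cantelli, alternately horizontal and vertical crossings of doubling size eventually all exist, and they form an unbounded connected subset of $\{g>h\}$. This set is open, so some rational point lies in an unbounded component with positive probability. By stationarity, $\theta>0$. All unbounded components meet every sufficiently large ring, so there is only one. Mixing now gives $\liminf_R\Pr[(R,0)\in\mathcal X]\ge\theta^2$. ∎

## C. Analysis of SafeTrek

The first lemma is a one-dimensional form of the information-gain argument of Srinivas et al. (2010). We prove it because we need it without logarithmic losses in the Matérn case.

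**Lemma 2.** *Let $b\ge2$ and let $x_1,\dots,x_n$ lie on a segment of length at most $1$. Suppose each $g(x_i)$ has variance at least $1/b$ given noisy measurements at $x_1,\dots,x_{i-1}$. Then $n\le C\bar\Lambda(b)$.*

*Proof.* For a kernel $k'$ with Gram matrix $K'$ on these points, put $I(k')=\log\det(\mathrm{Id}+\sigma^{-2}K')$. This is monotone and subadditive in $K'$, and at most $\sigma^{-2}\operatorname{tr}K'$. By Fischer's inequality it is also subadditive over partitions of the points. The chain rule for determinants gives
$$I(k)\ge n\log(1+\sigma^{-2}/b)\ge cn/b .$$

Suppose $k'$ is stationary with variance $V$ and frequencies $|\omega|\le2^m$. Take $n'$ points on a subsegment of length $2^{-m}$, with rescaled coordinates $t_i\in[0,1]$, and put $u_l=(t_i^l)_i$. Expanding the exponential in the spectral representation gives
$$a^\top K'a\le V\Big(\sum_{l\ge0}\frac{|a^\top u_l|}{l!}\Big)^2\le eV\sum_{l\ge0}\frac{(a^\top u_l)^2}{l!}.$$
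Since $|u_l|^2\le n'$, these points contribute at most $\Gamma(Vn')$, where $\Gamma(x)=\sum_l\log(1+e\sigma^{-2}x/l!)$. The function $\Gamma$ is concave. It satisfies $\Gamma(x)\le C\log^2(2+x)$, and $\Gamma(x)\le C_\zeta x^\zeta$ for $\zeta\in(0,1]$. Summing over $2^m$ subsegments gives
$$I(k')\le2^m\,\Gamma(Vn2^{-m}). \tag{5}$$

Write $k=\sum_{m\ge0}k_m$, where $k_0$ has frequencies $|\omega|\le1$ and $k_m$ has $2^{m-1}<|\omega|\le2^m$. For $m\ge1$, $k_m(0)\le4\pi U(2^{m-1})$. Let $m_*$ be least with $2^{m_*}>W(\lambda b)$. By (K1), $\sum_{m>m_*}k_m(0)\le C/(\lambda b)$. For a large constant $\lambda$, the trace bound shows that these bands contribute at most half of $cn/b$. Hence
$$n/b\le C\,I\Big(\sum_{m\le m_*}k_m\Big),\qquad 2^{m_*}\le CW(b).$$

By (5), $x=n2^{-m_*}$ satisfies $x\le Cb\log^2(2+x)$. So $x\le Cb\log^2b$, which is the general bound.

For a Matérn kernel, $k_m(0)\le C2^{-2\nu m}$. Apply (5) to each band with $\zeta=1/(4\nu+2)$:
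$$n/b\le C\sum_{m\le m_*}2^m\big(n2^{-(2\nu+1)m}\big)^\zeta\le Cn^\zeta2^{m_*/2}\le Cn^\zeta b^{1/(4\nu)}.$$
This rearranges to $n\le Cb^{1+1/(2\nu)}$. ∎

**Lemma 3.** *A test with parameter $b$ takes at most $C\bar\Lambda(b)$ steps. If $B$ is large enough, there is an event $\mathcal E$ of probability at least $1-\delta$ on which the agent never fails and every tested firm edge is accepted.*

*Proof.* Every step of a crawl, except possibly the last, measures a point of posterior variance at least $1/b$. Discarding the measurements from outside the crawl only increases that variance. So Lemma 2 bounds the number of steps.

Let $\mathcal E$ be the event that $\sup_{[x,z]}|g-\mu_t|<\epsilon/2$ in every crawl iteration with $z\ne x$. On $\mathcal E$, every segment driven in a crawl has $g>h$, and no crawl on a firm edge aborts. All other moves retrace earlier ones.

In such an iteration, $v_t\le1/b$ on $[x,z]$ by continuity. Conditioning only reduces the variance of increments. So (1) and (G1) bound the conditional expectation of $\sup_{[x,z]}(g-\mu_t)$ by $C\sqrt{(\log b)/b}$. Since $L\ge2$ and $b\le Be^{3L}$, this is at most $\epsilon/4$ for large $B$. By (G1), the iteration violates $\mathcal E$ with conditional probability at most $2e^{-BL/32}$.

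By (2), a test has at most $Cb^{p_0}$ iterations. For large $B$, the $n$-th test therefore violates $\mathcal E$ with conditional probability at most
$$CB^{p_0}e^{(3p_0-B/32)L}\le e^{-2L}\le\frac{\delta}{4n^2}.$$
Sum over $n$. ∎

Distinct stages have distinct indices $i=\lfloor u\rfloor$. Let $J_i$ be the last level used in stage $i$.

**Lemma 4.** *There is a constant $p\ge9$ such that any initial sequence of completed stages takes at most $C\Sigma\,\bar\Lambda(\log(\Sigma/\delta))$ steps, where $\Sigma=\sum_i2^{pJ_i}$ over those stages.*

*Proof.* Stage $i$ performs at most $C16^{J_i}$ tests, so there are at most $C\Sigma$ tests in all. A test at level $j$ thus has $b\le C8^j\log(\Sigma/\delta)$. By Lemma 3 and (2), the tests of stage $i$ take at most $C2^{(4+3p_0)J_i}\bar\Lambda(\log(\Sigma/\delta))$ steps.

Stage $i$ also makes at most $C16^{J_i}$ journeys within $K$. Each can be routed with at most one step per accepted edge that meets $Q(i,2^{J_i})$. Such an edge was tested in a stage $i'$ with $|i-i'|\le2^{J_i}+2^{J_{i'}}$. Charging each pair of stages to the one of higher level bounds all journeys by
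$$C\sum_{i,i'}16^{J_i+J_{i'}}\mathbf 1\{|i-i'|\le2^{J_i}+2^{J_{i'}}\}\le C\sum_i2^{9J_i}.$$
Take $p=\max(9,4+3p_0)$. ∎

On $\mathcal E$, line 6 of the algorithm gives the following **closure property**. If level $j$ of stage $i$ ends without a target, then $K$ contains every connected union of firm level-$j$ edges in $Q(i,2^j)$ that it meets.

Now let $h<0$. Let $\rho(i,n)$ be the least integer $\rho$ such that some ring in $Q(i,\rho)$ encloses $Q(i,n)$, and put $\rho_i=\rho(i,2)$ for $i\in\mathbb Z$. By Lemma 1, these are finite, and the stationary ergodic sequence $(\rho_i)$ has exponential tails. Hence
$$n_0=2+\max\{i\ge0:\rho_i\ge i\},\qquad \varrho=\rho(0,n_0)$$
are almost surely finite.

Let $\kappa_0$ be the least $j\ge j_0$ with $2^j\ge2\varrho$ that has the following property: if $\mathcal X$ leaves $Q(0,\varrho+1)$, then a firm level-$j$ path in $Q(0,\varrho)$ joins the origin to the boundary of that square. It is finite, because a compact path in the open set $\{g>h\}$ can be approximated by a firm path on a fine grid.

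For finite $R$, define $\kappa_R$ in the same way from the field reflected in the line $x_1=R/2$, which exchanges the origin and the goal. It has the law of $\kappa_0$.

**Lemma 5.** *Suppose that $\mathcal E$ holds, $(R,0)\in\mathcal X$ and $2^{\kappa_0},2^{\kappa_R}<R$. Then every stage ends, and*
$$\sum_i2^{pJ_i}\le C\sum_{i=0}^{R-1}\rho_i^p+2^{(p+1)\kappa_0}+2^{(p+1)\kappa_R}.$$
*If $R=\infty$, $\mathcal E$ holds and $\mathcal X$ is unbounded, then every stage ends, and $\sum_{i<n}2^{pJ_i}\le C\sum_{i=0}^{n-1}\rho_i^p+2^{(p+1)\kappa_0}$ for all $n$.*

*Proof.* The road always contains a path from the base to the origin. There are three cases.

*Case $\rho_i<\min(i,R-i)$.* A ring in $Q(i,\rho_i)$ encloses $Q(i,2)$, and hence the base, but it encloses neither the origin nor the goal. The road from the base therefore meets the ring without leaving $Q(i,\rho_i)$. The ring meets the axis between $i+2$ and $R$, at a target. By closure, $J_i\le\max(j_0,\lceil\log_2\rho_i\rceil)$.

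*Case $\rho_i\ge i$.* Here $i\le n_0-2$, so $Q(i,2^{\kappa_0})\supset Q(0,\varrho)$. The ring that defines $\varrho$ and the path that defines $\kappa_0$ form a connected firm set that contains the origin. The road from the base either reaches the origin inside this ring or meets the ring first. In both cases $K$ meets that set at level $\kappa_0$. The ring meets the axis between $n_0$ and $R$, so closure gives $J_i\le\kappa_0$. This case has at most $n_0\le2^{\kappa_0}$ indices.

*Case $\rho_i\ge R-i$.* The reflected construction gives a ring that encloses the base and the goal but not the origin, together with a firm path from the goal to the ring. Both lie in $Q(i,2^{\kappa_R})$. The road from the base meets the ring, and the goal is a target. So $J_i\le\kappa_R$, and this case has at most $2^{\kappa_R}$ indices.

The third case does not occur when $R=\infty$. ∎

## D. Lemmas for the Lower Bounds

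**Lemma 6.** *Let $Z$ be a finite $\ell$-separated set and let $x_1,\dots,x_T$ be arbitrary points. Let $v_z$ be the variance of $g(z)$ given exact values on $Z\setminus\{z\}$ and noisy measurements at $x_1,\dots,x_T$. There are $m_z\ge0$ with*
$$\frac1{v_z}\le\frac{C}{U(w_0/\ell)}+m_z,\qquad\sum_{z\in Z}m_z\le CT.$$

*Proof.* The symmetric matrix $\Psi=(\psi_\ell(z-z'))_{z,z'\in Z}$ has unit diagonal and absolute off-diagonal row sums at most $1/2$. So $\Psi^{-1}$ has absolute row sums and spectral norm at most $2$. The functions
$$f_z=\sum_{z'}\Psi^{-1}_{zz'}\,\psi_\ell(\cdot-z')$$
equal $1$ at $z$ and $0$ on the rest of $Z$. They satisfy $\|f_z\|_k\le2\|\psi_\ell\|_k$. By separation,
$$\sum_zf_z(x)^2\le4\sum_z\psi_\ell(x-z)^2\le C\quad\text{for all }x .$$

Let $\sum_{z'\ne z}a_{z'}g(z')+\sum_tb_ty_t$ be the posterior mean of $g(z)$, and put
$$e=k(\cdot-z)-\sum_{z'\neq z}a_{z'}k(\cdot-z')-\sum_tb_tk(\cdot-x_t).$$
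Then $v_z=\|e\|_k^2+\sigma^2\sum_tb_t^2$. The reproducing property and Cauchy–Schwarz give
$$1=\langle f_z,e\rangle_k+\sum_tb_tf_z(x_t)\le\sqrt{v_z}\,\Big(\|f_z\|_k^2+\sigma^{-2}\sum_tf_z(x_t)^2\Big)^{1/2}.$$
Take $m_z=\sigma^{-2}\sum_tf_z(x_t)^2$ and use (3). ∎

The next lemma shows that no long path can stay on exceptionally safe ground. Call a cell **low** if $|g|\le M$ on its halo.

**Lemma 7.** *There is a constant $M$ such that, for every $N$, with probability at least $1-e^{-N}$, the following holds. In every $*$-connected set of at least $N$ cells that contains the origin's cell, at least half of the cells are low.*

*Proof.* Fix a set of $n$ cells and let $Y$ be the sum of $\sup|g|$ over their halos. By (1) and (G1), $\mathbb EY\le Cn$, and $Y$ is a supremum of centered Gaussian variables of variance at most $Cn$. If fewer than half of the cells are low, then $Y>Mn/2$. For large $M$ this has probability at most $e^{-cM^2n}$.

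A $*$-connected set of $n$ cells that contains the origin's cell is the range of a walk with fewer than $2n$ moves. So there are at most $64^n$ such sets. Take $M$ large and sum over $n\ge N$. ∎

## E. Main Theoretical Results

### Proof of Theorem 1

Safety is Lemma 3. Statement 2 follows from Lemma 5, and statement 3 from Lemma 1.

For statement 1, write $g=g(0)k+g'$, where $g'$ is independent of $g(0)$. Since $k>0$, a path that is safe for one value of $g(0)$ has $g>h$ for every larger value. Given $g'$, at most one value of $g(0)$ therefore makes the goal reachable in $\{g\ge h\}$ but not in $\{g>h\}$. Almost surely, then, a safe path to the goal exists only if the goal is in $\mathcal X$.

In that case a firm path of some level joins the origin to the goal. In any stage, for large $j$, the box $Q(i,2^j)$ contains both this path and the road as it was when the stage began. By closure the stage ends. Each stage reaches the goal or increases $u$ by at least $1$. ∎

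### Proof of Theorem 2

By the ergodic theorem, $n^{-1}\sum_{i=0}^{n-1}\rho_i^p\to\mathbb E\rho_0^p<\infty$ almost surely. The variables $\kappa_0$ and $\kappa_R$ are finite, and their law does not depend on $R$.

Outside an event of probability $\eta_R\to0$ that depends only on $g$, we thus have $2^{\kappa_0},2^{\kappa_R}<R$, and the first bound in Lemma 5 is at most $CR$. Lemma 4 and (2) give statement 1.

For $R=\infty$, the second bound in Lemma 5 is almost surely at most $Cn$ for all large $n$. Once the stages with $i<n$ are complete, $u\ge n$. This gives statement 2. ∎

### Proof of Theorem 3

**Parameters.** Put
$$\beta=\log(N/\delta),\qquad b=\frac{\beta}{2(M+1+|h|)^2}.$$
By the definition of $W$ and by (2), for large $\beta$ there is $w\ge cW(\beta)$ such that the term $C/U(w)$ in Lemma 6 is at most $b/2$. Set $\ell=w_0/w$ and $m=N/(600\ell)$. As $N\to\infty$, $\ell\to0$ uniformly in $\delta$. We may therefore assume $m\ge N$.

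**Checkpoints.** Let $z_0=0$. Let $z_n$ be the first point of the agent's path at distance $\ell$ from the set $\{z_0,\dots,z_{n-1}\}$, if there is one. These checkpoints are $\ell$-separated. At any time, every point of the path so far is within $\ell$ of a checkpoint already passed.

For the analysis only, reveal $g(z_n)$ exactly when the agent passes $z_n$. Let $\mathcal G_n$ be the information available just before this: the policy's randomness, the measurements from earlier steps, and $g(z_0),\dots,g(z_{n-1})$.

All observation locations are chosen from earlier observations. Given $\mathcal G_n$, the value $g(z_n)$ is therefore Gaussian, with mean $\bar\mu_n$ and variance $\bar v_n$ given by the fixed-design formulas. Call $z_n$, for $n\ge1$, **exposed** if
$$\bar\mu_n\le M+1\quad\text{and}\quad\bar v_n\ge1/b .$$

**A safe agent passes few exposed checkpoints.** We have $\Phi(-x)\ge e^{-x^2}$ for $x\ge2$. At an exposed checkpoint, therefore,
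$$\Pr[g(z_n)<h\mid\mathcal G_n]\ge\Phi\big(-\sqrt{\beta/2}\big)\ge\sqrt{\delta/N}.$$
Let $E_n\in\mathcal G_n$ be the event that $z_n$ exists and is exposed, and that $z_1,\dots,z_{n-1}$ are safe. The events $E_n\cap\{g(z_n)<h\}$ are disjoint, and each implies a failure. Hence $\sqrt{\delta/N}\sum_n\Pr[E_n]\le\delta$. Markov's inequality gives
$$\Pr[\text{at least }m\text{ exposed checkpoints are passed without failure}]\le\frac{\sqrt{\delta N}}m\le\sqrt{\delta/N}. \tag{6}$$

**A fast agent passes many.** Suppose $\tau_N\le c_2N\Lambda(\beta)$, where $c_2$ is a small constant. Consider the checkpoints passed by step $\tau_N$. We establish three counts.

*(i) Outside probability $e^{-N}$, at least $4m$ checkpoints have $|g|\le M$.* The cells met by the path are $*$-connected, so Lemma 7 gives $N/2$ low ones. Among them, at least $N/50$ agree modulo $5$ and so have disjoint halos.

Fix a point $x$ of the path in one of these cells. For $N>25$ the path leaves the halo. It thus contains points at each distance $0,3\ell,6\ell,\ldots\le1$ from $x$. These points are within $\ell$ of distinct checkpoints, all in the halo. Each halo supplies at least $1/(3\ell)$ checkpoints, for a total of at least $N/(150\ell)=4m$.

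*(ii) Outside probability $e^{-N}$, at most $m$ checkpoints with $n\ge1$ have $|g(z_n)-\bar\mu_n|>1$.* By step $\tau_N$ the path meets at most $N+4$ cells, so there are at most $CN\ell^{-2}$ checkpoints. Each is at distance $\ell$ from an earlier one, so $\bar v_n\le C\ell^\alpha$ by (1). The conditional probability of such a deviation is then at most $\ell^2$ for small $\ell$.

The number $Y$ of deviations among the first $CN\ell^{-2}$ checkpoints thus has $\mathbb Ee^Y\le e^{CN}$. So $\Pr[Y>m]\le e^{CN-m}\le e^{-N}$ for small $\ell$.

*(iii) At most $m$ checkpoints have $\bar v_n<1/b$.* Apply Lemma 6 to the realized checkpoints and measurement locations up to step $\tau_N$. Additional observation locations only reduce the fixed-design variance, so $\bar v_n\ge v_{z_n}$. Hence $\bar v_n<1/b$ forces $m_{z_n}>b/2$. The number of such checkpoints is at most $C\tau_N/b\le Cc_2NW(\beta)$. Since $m\ge cNW(\beta)$, this is at most $m$ when $c_2$ is small.

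After removing $z_0$ and the checkpoints counted in (ii) and (iii) from those in (i), at least $2m-1\ge m$ remain. All of them are exposed. By (6), the probability in the theorem is at most $\sqrt{\delta/N}+2e^{-N}$, which is at most $N^{-1/2}$ for large $N$.

The argument never required the measurement locations to lie on the path. ∎

### Proof of Corollary 1

Apply Theorem 3 and Borel–Cantelli along powers of two. Almost surely on the event of no failure, $\tau_N\ge cN(\log N)^{1+1/(2\nu)}$ for all large $N$. A path that meets $N$ cells stays within distance $\sqrt2N$ of the origin, which gives the upper bound on $D_t$. The lower bound follows by inverting statement 2 of Theorem 2. ∎

### Proof of Theorem 4

We may assume that the observations are exact, since the agent can add noise itself. By Lemma 6 with $\ell=d$ and $T=0$, each newly visited vertex has conditional variance between $v_d=cU(w_0/d)$ and $1$.

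Consider the first vertex visited in each of the first $N\ge8$ cells. These cells are $*$-connected. By Lemma 7, outside probability $e^{-N}$, at least $N/2$ of the vertices have $|g|\le M$. Each vertex deviates from its conditional mean by more than $3$ with conditional probability below $0.003$. So outside probability $e^{-cN}$, at most $N/8$ of them do.

Excluding the origin, at least $N/4$ of the vertices then have conditional mean at most $M+3$. Each move to such a vertex fails with conditional probability at least
$$p_d=\Phi\big(-(M+3+|h|)/\sqrt{v_d}\big).$$
The probability of surviving $N/4$ such moves is at most $e^{-p_dN/4}$. For a Matérn kernel, $v_d\ge cd^{2\nu}$. ∎

### Proof of Theorem 5

Write $N=N_T$. For large $T$, both $T/N$ and $N\Lambda(\log(N/\delta))$ are of order $\Delta_T$.

*Statement 1.* After stopping, the policy only retraces the road, so it is $\delta$-safe. By Theorem 2, on $\mathcal E\cap\{\mathcal X\text{ unbounded}\}$ and outside an event of vanishing probability, exploration takes at most $C\Delta_T$ steps. The return journey takes no longer.

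The road meets at least $N$ cells and is independent of the rewards. Its best reward is therefore at least $1-\log(2/\eta)/N$, except with probability $\eta/2$. The regret is then at most $C\Delta_T+T\log(2/\eta)/N$.

*Statement 2.* Delete the work steps and let the agent stand still after step $T$. This gives a $\delta$-safe policy for the problem of Section 2, with the rewards as its internal randomness. Every remaining step up to $T$ adds $1$ to the regret.

If the agent meets $N$ cells without failing, Theorem 3 gives $\mathrm{Reg}_T\ge c\Delta_T$, outside probability $N^{-1/2}$. If it meets fewer, it can collect only rewards among the first $N$ revealed. These are independent and uniform, so except with probability $\eta/2$ they are all at most $1-\eta/(2N)$. In that case $\mathrm{Reg}_T\ge\eta T/(2N)\ge c\eta\Delta_T$. ∎
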